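\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Us}{\mathbb{U}^{\mathrm s}}
\newcommand{\Zs}{\mathcal{Z}^{\mathrm s}}
\newcommand{\Zsr}{\mathcal{Z}^{\mathrm{sr}}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Adaptive tracking MPC for nonlinear systems without persistence of excitation: convergence rates and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a tracking model predictive control (MPC) scheme for unknown nonlinear systems that identifies a linear predictor online from input-output data. Persistence of excitation is neither assumed nor enforced.
We require stabilizable and observable linearizations along a compact, regular steady-state manifold, and a slope condition on the steady-state cost.
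For suitable tuning, a start near the manifold, and a small known noise bound $\delta$, the closed loop converges exponentially to the optimal reachable equilibria, up to an error $O(\sqrt\delta)$.
If the setpoint is reachable, the error is $O(\delta)$. If the linearizations are in addition controllable, the convergence is doubly exponential.
On scalar plants satisfying our assumptions, no deterministic controller improves these types of rate or these powers of $\delta$ in the worst case.
\end{abstract}

\section{Introduction}
Near its steady-states, a smooth nonlinear system is well described by linear models, and these can be estimated during operation.
Tracking MPC with artificial steady-states~\cite{limon} suits this situation, because it can move the system along the steady-state manifold in small steps.
Berberich et al.\ proved exponential stability for such a scheme when the linearizations are known~\cite{part1}, and practical exponential stability when they are replaced by Hankel matrices of recent data~\cite{part2}.
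Strelnikova, K\"ohler, and Berberich~\cite[Theorem~1]{source} obtained practical exponential stability with a least-squares model computed from state measurements.
Both data-driven results assume that the closed loop generates uniformly persistently exciting (PE) data. In~\cite{source}, the identified models must also remain controllable and non-singular.
The PE assumption cannot be checked in advance. As we show in Section~\ref{subsec:id}, it also excludes convergence.

Guarantees without PE are available when more is known about the plant.
For linear plants with parameters in a known convex set, adaptive pole placement achieves exponential stability and a bounded noise gain~\cite{miller,shahab}.
K\"ohler's recent adaptive MPC~\cite{koehler} gives cumulative error bounds for nonlinear systems, and it allows for soft state constraints and drifting parameters. It requires dynamics that are known up to linearly entering parameters, a feasible target, and either open-loop stability or a given stabilizing feedback.
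Methods that seek an unknown optimal steady-state without such structure typically rely on estimated plant gradients~\cite{vaccari} or on a probing signal~\cite{yilmaz}.

In this paper, we remove the PE assumption and all assumptions on the identified models from the result of~\cite{source}, and we replace practical by exact convergence. This requires a different algorithm, which solves finitely many quadratic programs (QPs) per update if the constraint sets are polytopes.
The plant may be non-affine in the input, measured only through its output, and merely stabilizable, in which case PE may be unattainable by any input.
Under Assumptions~\ref{ass:lin} and~\ref{ass:slope}, for suitable tuning and a start near the steady-state manifold, Theorem~\ref{thm:main} bounds the distance to the optimal reachable equilibria by constant multiples of
\begin{center}
\begin{tabular}{ll}
$e^{-at}+\sqrt\delta$ & for unreachable setpoints,\\
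$e^{-at}+\delta$ & for reachable setpoints,\\
$\exp(-aq^t)+\delta$ & for reachable setpoints and controllable linearizations.
\end{tabular}
\end{center}
Here $a>0$, $q>1$, and $\delta$ is a small known noise bound.
Theorem~\ref{thm:lower} shows that the first and third bounds are optimal in the worst case, up to the values of the constants.
We know of no earlier faster-than-exponential guarantee for this problem, with or without PE.

The design borrows several ideas.
It uses a multi-step predictor as in subspace predictive control~\cite{spc}.
It selects the most favorable prediction that the data allow, following cost-biased adaptive control~\cite{campi}. The reduction of this choice to finitely many convex problems, and the determinant argument used to analyze it, come from linear bandits~\cite{dani}.
The step-size rule is modeled on derivative-free trust-region methods, where unsuccessful steps are known to improve the model~\cite{toint,chaudhry}.
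The fast rate is a relative of the multi-step quadratic convergence of Broyden's method~\cite{gay}.
What has to be added here is a treatment of dynamics: the plant may be unstable, a bad step cannot be undone, and only part of each regressor can be chosen.

Section~\ref{sec:prelim} describes the problem and the estimator, and Section~\ref{sec:scheme} states the controller.
The upper and lower bounds are proved in Section~\ref{sec:analysis}.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} discusses the limitations.

\textit{Notation:}
The symbols $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$ denote the maximum, Euclidean, and Frobenius norm.
For $P\succeq0$, we set $\|x\|_P:=\sqrt{x^\top Px}$. For a set $\mathcal Z$, we set $\|z\|_{\mathcal Z}:=\inf_{z'\in\mathcal Z}\|z-z'\|$.
Further, $(r)_+:=\max\{r,0\}$ and $\Delta w_k:=w_k-w_{k-1}$.

\section{Preliminaries}\label{sec:prelim}
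We first state the control problem (Section~\ref{subsec:setup}) and then the estimator (Section~\ref{subsec:id}).

\subsection{Problem setup}\label{subsec:setup}
The plant is
\begin{align}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+v^x_t,\qquad y_t=h(x_t,u_t)+v_t^y,
\end{align}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$.
The maps $f$ and $h$ are unknown and have locally Lipschitz derivatives.
The noise satisfies $\|v^x_t\|,\|v^y_t\|\le\delta$ with a known $\delta\ge0$.
Inputs must lie in a compact set $\U$, and steady-state inputs in a compact convex set $\Us\subset\operatorname{int}\U$.
We write $z=(x,u)$ and $\pi(z):=(u,h(z))$. Only $w_t:=(u_t,y_t)$ is measured.

Given a setpoint $y^{\mathrm r}$ and a weight $S\succeq0$, let $\ell(u,y):=\|y-y^{\mathrm r}\|_S$ and $J(z):=\ell(\pi(z))^2$. Define
\[
\Zs:=\{(x,u)\in\R^n\times\Us\mid x=f(x,u)\},\qquad J^*:=\min_{z\in\Zs}J(z).
\]
The minimizers form the set $\Zsr$ of \emph{optimal reachable equilibria}, to which $z_t$ is to be steered.
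The setpoint is called \emph{reachable} if $J^*=0$.
State measurements are covered by appending $x$ to the output with weight zero.

\subsection{System identification}\label{subsec:id}
In~\cite[Assumption~4]{source}, the matrix $Z_t$ with columns $(x_k,u_k,1)$, $k=t-N,\dots,t-1$, must have full row rank and smallest singular value at least $\sigma_Z>0$.
Fix any $x^{\mathrm{sr}}$ and a unit vector $\xi\in\R^n$, and multiply $Z_t$ from the left by $(\xi^\top,0,-\xi^\top x^{\mathrm{sr}})$. This gives
\[
\sum_{k=t-N}^{t-1}\|x_k-x^{\mathrm{sr}}\|_2^2\ge\sigma_Z^2\qquad\text{for all }t\geq N.
\]
Under that assumption, the state therefore cannot converge. We use an estimator that is defined for data of any rank.

Fix a lag $\nu\ge1$ and a horizon $L\ge\nu+2$.
Block $i\geq0$ consists of the times $t_i\le k<t_{i+1}$, where $t_i:=\nu+1+iL$. Its past window is $\PP_i:=\{t_i-\nu-1,\dots,t_i-1\}$.
It produces the regressor and the response
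\begin{align*}
\varphi_i&:=(\Delta w_{t_i-\nu},\dots,\Delta w_{t_i-1},\Delta u_{t_i},\dots,\Delta u_{t_i+L-1})\in\R^d,\\
\psi_i&:=(\Delta y_{t_i},\dots,\Delta y_{t_i+L-1})\in\R^{Lp},
\end{align*}
where $d:=\nu(m+p)+Lm$.
The controller assigns a step size $\rho_i$ to each block. The quantity $\tau_i:=\rho_i^2+\delta$ then measures the linearization error and noise to be expected in that block.
With parameters $\beta,\kappa\ge1$ and the forgetting factor $\theta:=2^{-1/d}$, let
\begin{align}
\hat\Theta_i&:=\arg\min_\Theta\ \frac{\|\Theta\|_F^2}{\beta^2}+\sum_{j<i}\theta^{i-j}\frac{\|\psi_j-\Theta\varphi_j\|_2^2}{\kappa^2\tau_j^2},\label{eq:ls}\\
V_i&:=\frac{I}{\beta^2}+\sum_{j<i}\theta^{i-j}\frac{\varphi_j\varphi_j^\top}{\kappa^2\tau_j^2}.\label{eq:V}
\end{align}
Both can be computed recursively.
We write $\sigma_i:=\|V_i^{-1/2}\varphi_i\|_2$ for the uncertainty of the prediction in block $i$.

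\section{Adaptive tracking MPC with optimistic predictions}\label{sec:scheme}
Let $s_i\in\Us\times\R^p$ be the artificial steady-state that the previous block aimed at. We measure how well it was attained by
\begin{align}\label{eq:e}
e_i:=\delta+\max_{k\in\PP_i}\|w_k-s_i\|,\qquad \Phi_i:=\ell(s_i)+\beta e_i .
\end{align}
The controller stores one earlier artificial steady-state $\bar s_i$, called the \emph{anchor}, together with its value $\bar\Phi_i$.
At time $t_i$, it optimizes over $\hat w_k=(\hat u_k,\hat y_k)$, $k=0,\dots,L-1$, and $s=(u^{\mathrm s},y^{\mathrm s})$:
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\ &\sum_{k=0}^{L-1}\big(\|\hat y_k-y^{\mathrm s}\|_Q^2+\|\hat u_k-u^{\mathrm s}\|_R^2\big)+\rho_i^{-2}\|y^{\mathrm s}-y^{\mathrm r}\|_S^2\\
\text{s.t. }&\|\hat\psi-\hat\Theta_i\hat\varphi\|\le\sqrt d\,\|V_i^{-1/2}\hat\varphi\|+\kappa\tau_i,\label{eq:model}\\
&\|\hat w_k-s\|\le\lambda e_i+\kappa\tau_i,\quad k=L-\nu-1,\dots,L-1,\label{eq:term}\\
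&\|s-\bar s_i\|\le\rho_i,\quad\|\hat u_k-u^{\mathrm s}\|\le\beta(\rho_i+e_i),\quad k=0,\dots,L-1,\label{eq:trust}\\
&u^{\mathrm s}\in\Us,\quad\hat u_k\in\U,\quad k=0,\dots,L-1.\label{eq:input}
\end{align}
\end{subequations}
Here $Q,R\succeq0$ and $\lambda\in\{0,1/4\}$. The vectors $\hat\varphi$ and $\hat\psi$ are formed like $\varphi_i$ and $\psi_i$, with $\hat w_k$ in place of $w_{t_i+k}$.

Constraint~\eqref{eq:model} lets the optimizer pick any prediction that the data do not rule out.
Constraint~\eqref{eq:term} is a relaxed terminal equality constraint, and~\eqref{eq:trust} keeps the plan near the anchor.
The norm on the right of~\eqref{eq:model} is the maximum of $2d$ affine functions. Hence, if $\U$ and $\Us$ are polytopes, the feasible set is a union of $2d$ polytopes, and~\eqref{eq:mpc} is solved exactly by $2d$ convex QPs.

Algorithm~\ref{alg} gives the complete scheme. It uses a maximal step size $\bar\rho\in(0,1/2]$ and the constants $\gamma:=2^{1/(4d)}$ and $K:=16L\sqrt d\,\kappa$.

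\begin{algorithm}[ht]
\caption{Optimistic adaptive tracking MPC}\label{alg}
\textbf{Initialization:} Apply a constant input $u_0\in\Us$ at times $0,\dots,\nu$. Set $s_0=\bar s_0=w_\nu$, $\bar\Phi_0=\Phi_0$, $\rho_0=\max\{\delta/\bar\rho,\min\{\bar\rho,\beta\Phi_0\}\}$, and $i=0$.
\begin{enumerate}
\item If $\rho_i=0$, hold the last input forever. Otherwise compute~\eqref{eq:ls} and~\eqref{eq:V}.
\item Take any minimizer of~\eqref{eq:mpc}, apply its $L$ inputs, and denote its artificial steady-state by $s_{i+1}$. Evaluate $e_{i+1}$ and $\Phi_{i+1}$ by~\eqref{eq:e}.
\item Carry $\bar s_i,\bar\Phi_i,\rho_i$ over to index $i+1$, with the following changes.
\begin{enumerate}
\item[(U1)] If $\beta e_{i+1}\le\rho_i$ and $\Phi_{i+1}\le\bar\Phi_i-\tau_i$, set $\bar s_{i+1}=s_{i+1}$, $\bar\Phi_{i+1}=\Phi_{i+1}$, and $\rho_{i+1}=\max\{\delta/\bar\rho,\min\{\gamma\rho_i,\bar\rho,\beta\Phi_{i+1}\}\}$.
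\item[(U2)] Otherwise, if $e_{i+1}\le K\tau_i$, set $\rho_{i+1}=\max\{\delta/\bar\rho,\rho_i/\gamma\}$.
\item[(U3)] Otherwise, change nothing.
\end{enumerate}
\item Increase $i$ by one and return to step 1.
\end{enumerate}
\end{algorithm}

The scheme contains no dither and no rank test, and it needs no identification experiment beforehand.
For $\delta\le\bar\rho^2$, the update rules make $\bar\Phi_i$ nonincreasing and ensure
\begin{align}\label{eq:basic}
\delta/\bar\rho\le\rho_i\le\bar\rho,\qquad\rho_{i+1}\le\gamma\rho_i,\qquad\tau_i\le2\bar\rho\rho_i .
\end{align}

\section{Theoretical analysis}\label{sec:analysis}
The analysis rests on two observations.
First, every short trajectory of the true plant satisfies~\eqref{eq:model}. The plan is therefore at least as good as one computed with full model knowledge, whatever the properties of $\hat\Theta_i$.
Second, the plant can miss the plan by a large amount only if $\sigma_i$ is large. In that case $\det V_i$ grows by a large factor, and this cannot happen often.

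Section~\ref{subsec:ass} states the assumptions, and Section~\ref{subsec:aux} provides two lemmas. Sections~\ref{subsec:main} and~\ref{subsec:lower} contain the upper and lower bounds.

\subsection{Technical assumptions and definitions}\label{subsec:ass}
Let $A_z,B_z$ and $C_z,D_z$ be the Jacobians of $f$ and $h$ with respect to $x$ and $u$ at $z$.

\begin{assumption}\label{ass:lin}
The set $\Zs$ is nonempty and compact. For every $z=(x,u)\in\Zs$:
\begin{enumerate}
\item[(a)] the pair $(A_z,B_z)$ is stabilizable;
\item[(b)] the matrix $O_z$ obtained by stacking $C_z,C_zA_z,\dots,C_zA_z^{\nu-1}$ has full column rank;
\item[(c)] if $u$ lies on the boundary of $\Us$, then $I-A_z$ is non-singular.
\end{enumerate}
\end{assumption}

With state measurements, (b) holds for $\nu=1$.
Condition (c) is needed only on the boundary, so the manifold may have folds in the interior.
Next, let $G(z):=\sqrt{J(z)-J^*}$ for $z\in\Zs$.

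\begin{assumption}\label{ass:slope}
There is $c_0>0$ such that, for all $z\in\Zs$ and $r>0$, some $z'\in\Zs$ satisfies $\|z'-z\|\le r$ and $G(z')\le(G(z)-c_0r)_+$.
\end{assumption}

This is a Polyak--\L ojasiewicz condition for $J$ on $\Zs$. It excludes spurious local minima but does not require a unique minimizer. Taking $r=G(z)/c_0$ gives
\begin{align}\label{eq:growth}
\|z\|_{\Zsr}\le G(z)/c_0\qquad\text{for all }z\in\Zs.
\end{align}
Both assumptions concern only the plant.
Assumptions~1--3 of~\cite{source} concern the identified models and are justified there through their counterparts for the exact linearizations in~\cite{part1}. These counterparts imply our assumptions.

\begin{proposition}\label{prop}
Let $f(x,u)=f_0(x)+Bu$ and $h(x,u)=h_0(x)+Du$ with $f_0,h_0\in C^2$. Let $S\succ0$, let $\Zs$ be nonempty and compact, and let $(x^{\mathrm{sr}},u^{\mathrm{sr}})\in\Zsr$.
Suppose that, for all $z=(x,u)\in\Zs$, the pair $(A_z,B)$ is controllable, $I-A_z$ is non-singular, and $\left[\begin{smallmatrix}A_z-I&B\\C_z&D\end{smallmatrix}\right]$ has full column rank.
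Suppose also that $\|x-x^{\mathrm{sr}}\|\le c_u\|x-x^{\mathrm{lin}}\|$ with a fixed $c_u$, where $z^{\mathrm{lin}}=(x^{\mathrm{lin}},u^{\mathrm{lin}})$ is the optimal reachable equilibrium of the linearization at $z$.
If the state is measured, then Assumptions~\ref{ass:lin} and~\ref{ass:slope} hold.
\end{proposition}
\begin{proof}
Assumption~\ref{ass:lin} is immediate. Below, $c$ denotes constants that are uniform on $\Zs$.
Fix $z\in\Zs$ with $G(z)>0$. Let $\zeta=z^{\mathrm{lin}}-z$ and $\zeta_y=[C_z\ D]\zeta$, and let $P$ be $J(z)$ minus the optimal cost of the linearization.
Optimality of $z^{\mathrm{lin}}$ gives $(h(z)+\zeta_y-y^{\mathrm r})^\top S\zeta_y\le0$. With the rank condition, this yields
\[
P=-2(h(z)-y^{\mathrm r})^\top S\zeta_y-\|\zeta_y\|_S^2\ge\|\zeta_y\|_S^2\ge\|\zeta\|^2/c .
\]
The steady-state of the linearization with input $u^{\mathrm{sr}}$ has cost at most $J^*+c\|x-x^{\mathrm{sr}}\|^2$. Hence $G(z)^2\le P+c\|\zeta\|^2\le cP$, and in particular $\zeta\ne0$.

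By the implicit function theorem and convexity of $\Us$, a curve in $\Zs$ leaves $z$ with velocity $\zeta$. The derivative of $J$ along it is at most $-P$, so that of $G$ is at most $-P/(2G(z))\le-\|\zeta\|/c$.
Thus, for a uniform $c_0>0$, there are points $z''\in\Zs$ arbitrarily near $z$ with $G(z'')<G(z)-c_0\|z''-z\|$.

Now take any $z\in\Zs$ and $r>0$, and minimize $G(z')+c_0\|z'-z\|$ over $z'\in\Zs$ with $\|z'-z\|\le r$. By the above, a minimizer has $G(z')=0$ or $\|z'-z\|=r$. Either case gives Assumption~\ref{ass:slope}.
\end{proof}

\subsection{Auxiliary results}\label{subsec:aux}
We consider two choices of the terminal parameter and the horizon.
\begin{description}
\item[Setting S:] $\lambda=1/4$ and $L\ge L_0$, with $L_0\geq n+\nu+1$ from Lemma~\ref{lem:local}.
\item[Setting C:] $(A_z,B_z)$ is controllable for all $z\in\Zs$, $\lambda=0$, and $L\ge n+\nu+1$.
\end{description}

\begin{lemma}\label{lem:local}
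Let Assumption~\ref{ass:lin} hold. There is $L_0$ such that, in either setting, there exist $c_1\ge1$, $r_0>0$, and $\Theta:\Zs\to\R^{Lp\times d}$ with the following properties.
We have $\|\Theta(z)\|_F\le c_1$, and $\Theta$ (in Frobenius norm), $\pi|_{\Zs}$, and $\ell$ are $c_1$-Lipschitz.
Moreover, let $z=(x,u)\in\Zs$ and $\delta\le r\le r_0$, and consider a trajectory of~\eqref{eq:sys} with $\|z_k-z\|\le r$ for $k\in\PP_i$. Let $s\in\Us\times\R^p$ and $e:=\delta+\max_{k\in\PP_i}\|w_k-s\|$.
\begin{enumerate}
\item[(a)] If $\|u_k-u\|\le r$ in block $i$, then $\|z_k-z\|\le c_1r$ and $\|w_k-\pi(z)\|\le c_1r$ in block $i$. Further, $\|\varphi_i\|_2\le c_1r$ and $\|\psi_i-\Theta(z)\varphi_i\|_2\le c_1(r^2+\delta)$.
\item[(b)] For $k\in\PP_i$, we have $\|z_k-z\|\le c_1(e+\|s-\pi(z)\|)$.
\item[(c)] Some $z'\in\Zs$ satisfies $\|\pi(z')-s\|\le c_1e$ and $\|z_k-z'\|\le c_1e$ for $k\in\PP_i$.
\item[(d)] If $e\le r$, there is a noise-free continuation with $\|u_k-u\|\le c_1r$ in block $i$ and $\|w_k-\pi(z)\|\le\lambda e+c_1r^2$ for $k\in\PP_{i+1}$.
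\end{enumerate}
\end{lemma}
\begin{proof}
Constants $c$ are uniform on $\Zs$ and independent of $L$, whereas $c_L$ and $r_0$ may depend on $L$.

(a) For small $r_0$, Lipschitz continuity bounds all deviations from $z$ and $\pi(z)$ by $c_Lr$.
The deviations, and hence their increments, satisfy the dynamics linearized at $z$ up to errors $c_L(r^2+\delta)$.
The pseudoinverse of $O_z$ recovers $\Delta x_{t_i-\nu}$ linearly from the past increments in $\varphi_i$, with an error of the same order.
Propagating the linearized dynamics gives $\psi_i=\Theta(z)\varphi_i$ up to $c_L(r^2+\delta)$.
The matrix $\Theta(z)$ depends smoothly on the Jacobians wherever $O_z$ has full rank, so it is bounded and Lipschitz on $\Zs$.

(b) By the mean value theorem, the deviations from $z$ on $\PP_i$ obey a linear time-varying system with perturbations at most $\delta$, whose matrices are within $cr$ of the Jacobians at $z$.
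For small $r_0$, its observability matrix has a uniformly bounded left inverse.
Its inputs and outputs are bounded by $e+\|s-\pi(z)\|$, which proves the claim.

(c) The same argument applies to the increments, for which $\|\Delta w_k\|\le2e$. It gives $\|\Delta z_k\|\le ce$ within $\PP_i$.
So the first point $z^\circ=(x^\circ,u^\circ)$ of the window satisfies $\|f(z^\circ)-x^\circ\|+\|u^\circ\|_{\Us}\le ce$. It remains to show that, near $\Zs$,
\[
\|z^\circ\|_{\Zs}\le c\big(\|f(z^\circ)-x^\circ\|+\|u^\circ\|_{\Us}\big).
\]
By compactness, it suffices to do so near each point of $\Zs$.
At a point with input in $\operatorname{int}\Us$, stabilizability makes $[A_z-I\ \ B_z]$ surjective, and the submersion theorem gives the bound.
At the other points, the steady-states are locally the graph of a Lipschitz function of $u$, by Assumption~\ref{ass:lin}(c). We evaluate this function at a point of $\Us$ nearest to $u^\circ$.

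(d) We construct inputs $\tilde u_k$ for the linearization at $z$, started at $\tilde x_0=x_{t_i}-x$, and apply $u+\tilde u_k$ to the plant. The two responses differ by at most $c_Lr^2$.
In Setting C, the least-norm input that reaches $\tilde x_n=0$, followed by zeros, proves the claim.

In Setting S, compactness gives uniformly bounded gains $F$ such that $A_F:=A_z+B_zF$ satisfies $\|A_F^k\|_2\le c\lambda_0^k$ with a uniform $\lambda_0<1$.
Take $z'=(x',u')$ from (c), so that $\|x_{t_i}-x'\|\le ce$ and $\|z'-z\|\le cr$. Put $\xi=u'-u-F(x'-x)$.
Since $z$ and $z'$ are both steady-states,
\[
\tilde x_0=(I-A_F)^{-1}B_z\xi+\zeta\qquad\text{with }\|\zeta\|\le c(e+r^2).
\]
Let $\chi$ be the characteristic polynomial of $A_F$, and define $\mu_0,\dots,\mu_{n-1}$ by the polynomial identity
\[
\sum_{k<n}\mu_kX^{n-1-k}=\frac{X^n-\chi(X)/\chi(1)}{1-X}.
\]
The $\mu_k$ are uniformly bounded because $|\chi(1)|\ge(1-\lambda_0)^n$. By the Cayley--Hamilton theorem, $\sum_{k<n}\mu_kA_F^{n-1-k}=A_F^n(I-A_F)^{-1}$.
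Setting $\mu_k=0$ for $k\ge n$ and $\tilde u_k=F\tilde x_k-\mu_k\xi$ therefore gives $\tilde x_k=A_F^k\zeta$ for $k\ge n$.
On $\PP_{i+1}$, we obtain $\|w_k-\pi(z)\|\le c\lambda_0^{L-\nu-1}(e+r^2)+c_Lr^2$. Choose $L_0$ such that $c\lambda_0^{L_0-\nu-1}\le1/4$.
\end{proof}

The second lemma takes the place of PE. It says that $d+1$ nearby blocks cannot all be badly predicted.

\begin{lemma}\label{lem:det}
Let $j_0<\dots<j_d\le j_0+T$ be blocks with $\|\varphi_j\|_2\le M'\rho_j$ and $\tau_j\le r\rho_j$, where $0<r\le1$. Then, with $c$ depending only on $d,T,M',\beta,\kappa$,
\[
\prod_{k=0}^d\frac{\tau_{j_k}+\sigma_{j_k}}{\rho_{j_k}}\le cr .
\]
\end{lemma}
\begin{proof}
Let $\xi_k=\varphi_{j_k}/(r\rho_{j_k})$ and $P_k=I+\sum_{l<k}\xi_l\xi_l^\top$.
By~\eqref{eq:V}, we have $V_{j_k}\succeq\min\{\beta^{-2},\theta^T\kappa^{-2}\}P_k$. So the $k$-th factor is at most
\[
cr(1+\xi_k^\top P_k^{-1}\xi_k)^{1/2}=cr(\det P_{k+1}/\det P_k)^{1/2}.
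\]
The product is at most $cr^{d+1}(\det P_{d+1})^{1/2}$, and $\det P_{d+1}\le(1+(d+1)M'^2/r^2)^d$.
\end{proof}

\subsection{Exponential and doubly exponential convergence}\label{subsec:main}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lin} and~\ref{ass:slope} hold, and consider Setting S or C.
Choose $\beta$ sufficiently large, then $\kappa$ sufficiently large, and then $\bar\rho$ sufficiently small.
There exist $C,a>0$ such that, whenever $\delta\le\bar\rho^2$ and $\|z_0\|_{\Zs}\le\bar\rho/\kappa$, all problems~\eqref{eq:mpc} in Algorithm~\ref{alg} are feasible, $u_t\in\U$, and the following holds for all $t\ge0$.
\begin{enumerate}
\item[(i)] If $J^*=0$, then $\|z_t\|_{\Zsr}\le Ce^{-at}\|z_0\|_{\Zsr}+C\delta$.
\item[(ii)] If $J^*=0$ in Setting C, then $\|z_t\|_{\Zsr}\le C\exp(-aq^t)+C\delta$, where $q=2^{1/(2(d+1)L)}$.
\item[(iii)] If $J^*>0$, then $\|z_t\|_{\Zsr}\le Ce^{-at}+C\sqrt\delta$. Moreover, $\|z_t\|_{\Zsr}^2\le C_0(\|z_0\|_{\Zsr}+\bar\rho^2)$ with $C_0$ independent of $\bar\rho$.
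\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\beta\ge\max\{3c_1^2,2c_1/c_0\}$ and set
\[
\eta=\frac1{8\beta^2},\qquad\Lambda=1+4L\sqrt d\,(1+2c_1\beta^2),\qquad M=2\Lambda^T,
\]
where $T$ is the least integer with $(4\Lambda/\eta)^d2^{-T}\le\eta$. None of these numbers depends on $\kappa$ or $\bar\rho$.
Generic constants $c$ do not depend on $\bar\rho$, $\delta$, time, the noise, or the initial condition. Constants $c'$ do not depend on $\kappa$ either, whereas $C$ and $a$ may depend on $\bar\rho$.
By~\eqref{eq:basic}, finitely many inequalities of the form $c\tau_i\le\rho_i$ or $c\rho_i\le r_0$ hold once $\bar\rho$ is small, and we use them freely.

Put $b_i:=\rho_i+e_i$. Parts 1--4 prove the following statements by induction.
\begin{enumerate}
\item[(H1)] We have $\bar\Phi_i=\ell(\bar s_i)+\beta\bar e_i$ with $0\le\beta\bar e_i\le\rho_i$, and there is $\bar z_i\in\Zs$ with $\|\pi(\bar z_i)-\bar s_i\|\le c_1\bar e_i$.
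\item[(H2)] We have $\|z_k-\bar z_i\|\le2c_1b_i$ for $k\in\PP_i$.
\item[(H3)] We have $b_i\le M\rho_i$. Moreover, $e_i\le\rho_i$ unless block $i-1$ ended with (U3).
\end{enumerate}
At initialization and after (U1), we take $\bar e_i=e_i$ and obtain $\bar z_i$ from Lemma~\ref{lem:local}(c). Otherwise both are carried over.

For $i=0$, Lipschitz continuity shows that $z_0,\dots,z_\nu$ lie within $c'(\|z_0\|_{\Zs}+\delta)$ of one point of $\Zs$, and that $e_0\le c'(\|z_0\|_{\Zs}+\delta)$.
For large $\kappa$ and $\bar\rho\le1/\kappa$, this gives $\beta e_0\le\bar\rho$. Since also $\beta e_0\le\Phi_0$, we get $\beta e_0\le\rho_0$, and (H1)--(H3) follow. In the same way,
\begin{align}\label{eq:init}
\max_{k\le\nu}\|z_k\|_{\Zsr}+\bar\Phi_0-\sqrt{J^*}\le c(\|z_0\|_{\Zsr}+\delta)\le c .
\end{align}
If ever $\rho_i=0$, then $\delta=e_i=\ell(s_i)=0$. By Lemma~\ref{lem:local}(c), the plant then rests in $\Zsr$, and nothing remains to be shown for later times.
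So assume that (H1)--(H3) hold up to index $i$ and that $\rho_i>0$.

\medskip\noindent\textbf{1) System identification bound}\\
Consider any continuation of the plant over block $i$ whose inputs satisfy~\eqref{eq:trust} for some $s$.
By (H1), these inputs are within $\beta b_i+\frac43\rho_i\le2\beta b_i$ of the input of $\bar z_i$.
Lemma~\ref{lem:local}(a) with $r=2\beta b_i$ gives, throughout the block,
\begin{align}\label{eq:size}
\begin{split}
\|z_k-\bar z_i\|,\ \|w_k-\pi(\bar z_i)\|,\ \|\varphi_i\|_2&\le2c_1\beta b_i\le c'\rho_i,\\
\|\psi_i-\Theta(\bar z_i)\varphi_i\|_2&\le c'\tau_i .
\end{split}
\end{align}
These bounds also hold for the completed blocks $j<i$.
The point $\bar z_j$ changes only in (U1), and then $\bar z_{j+1}$ is within $c_1e_{j+1}\le\rho_j$ of the trajectory in block $j$. Thus $\|\bar z_{j+1}-\bar z_j\|\le c'\rho_j$.
With~\eqref{eq:basic}, this gives $\|\bar z_i-\bar z_j\|\le c'\gamma^{i-j}\rho_j$ and hence
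\[
\|\psi_j-\Theta(\bar z_i)\varphi_j\|_2\le c'\gamma^{i-j}\tau_j .
\]
Since $\theta=\gamma^{-4}$, the objective in~\eqref{eq:ls} at $\Theta(\bar z_i)$ is at most $\frac14+(c'/\kappa)^2\sum_{k\ge1}\gamma^{-2k}$. This is at most $1$ for large $\kappa$.
The objective equals its nonnegative minimum plus $\|(\Theta-\hat\Theta_i)V_i^{1/2}\|_F^2$, so $\|(\Theta(\bar z_i)-\hat\Theta_i)V_i^{1/2}\|_F\le1$.
For $\kappa\ge c'$, we conclude from~\eqref{eq:size} that
\[
\|\psi_i-\hat\Theta_i\varphi_i\|\le\|V_i^{-1/2}\varphi_i\|_2+\kappa\tau_i\le\sqrt d\,\|V_i^{-1/2}\varphi_i\|+\kappa\tau_i .
\]
Hence every such continuation satisfies~\eqref{eq:model}.

\medskip\noindent\textbf{2) Feasibility and cost bound}\\
Apply Assumption~\ref{ass:slope} at $\bar z_i$ with $r=\rho_i/(2c_1)$ to obtain $z'$, and let $s=\pi(z')$. Then $\|s-\bar s_i\|\le\rho_i$.
Apply Lemma~\ref{lem:local}(d) at $z'$ with $r=3c_1b_i$ and the pair $(s_i,e_i)$.
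The inputs of the resulting continuation are within $3c_1^2b_i\le\beta b_i$ of $u^{\mathrm s}$. They satisfy~\eqref{eq:trust} and, for small $\bar\rho$, also~\eqref{eq:input}.
Constraint~\eqref{eq:term} holds if $\kappa\ge9c_1^3M^2$, and~\eqref{eq:model} holds by Part 1.
So the feasible set is nonempty, and it is compact.

By~\eqref{eq:size}, the sum of stage costs of this candidate is at most $c\rho_i^2$. Optimality gives $\ell(s_{i+1})^2\le J(z')+c\rho_i^4$, and therefore
\begin{align}\label{eq:cost}
\Phi_{i+1}\le\sqrt{J(z')}+c\rho_i^2+\beta e_{i+1}.
\end{align}
By (H1) and $\beta\ge3c_1^2$,
\begin{align}\label{eq:cert}
\sqrt{J(z')}\le\sqrt{J(\bar z_i)}\le\ell(\bar s_i)+c_1^2\bar e_i\le\bar\Phi_i-\beta\bar e_i/2 .
\end{align}
Thus $\bar G_i:=(\bar\Phi_i^2-J^*)^{1/2}$ satisfies $\bar G_i\ge G(\bar z_i)$. Since $c_0/(2c_1)\ge1/\beta$, we obtain
\begin{align}\label{eq:descent}
\Phi_{i+1}\le\big(J^*+(\bar G_i-\rho_i/\beta)_+^2\big)^{1/2}+c\rho_i^2+\beta e_{i+1}.
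\end{align}
Moreover,~\eqref{eq:growth} and~\eqref{eq:size} give
\begin{align}\label{eq:dist}
\|z_t\|_{\Zsr}\le c(\rho_i+\bar G_i)\qquad\text{for }t_i\le t<t_{i+1}.
\end{align}

The planned and the actual response satisfy~\eqref{eq:model} with the same regressor. So they differ by at most $2(\sqrt d\,\sigma_i+\kappa\tau_i)$.
Summing at most $L$ increments and using~\eqref{eq:term} and $\delta\le\kappa\tau_i$, we get
\begin{align}\label{eq:err}
\begin{split}
e_{i+1}&\le\lambda e_i+(2L+2)\kappa\tau_i+2L\sqrt d\,\sigma_i\\
&\le\lambda e_i+4L\sqrt d\,(\kappa^2\tau_i^2+\sigma_i^2)^{1/2}.
\end{split}
\end{align}
Since $\kappa\tau_i\le\rho_i$ and $\sigma_i\le\beta\|\varphi_i\|_2\le2c_1\beta^2b_i$, it follows that
\begin{align}\label{eq:grow}
\rho_i+e_{i+1}\le\Lambda b_i .
\end{align}

\medskip\noindent\textbf{3) The anchor}\\
In case (U1), we have $\beta e_{i+1}\le\min\{\rho_i,\beta\Phi_{i+1}\}\le\rho_{i+1}$. Lemma~\ref{lem:local}(c) then gives (H1) and (H2) for $i+1$.

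In case (U2), we have $\beta e_{i+1}\le\beta K\tau_i\le\rho_i/\gamma\le\rho_{i+1}$.
The first condition of (U1) therefore holds, so the second fails: $\Phi_{i+1}>\bar\Phi_i-\tau_i$.
Together with~\eqref{eq:cost} and~\eqref{eq:cert}, this gives $\beta\bar e_i\le c\tau_i\le\rho_{i+1}$, which is (H1).
In case (U3), (H1) is unchanged.
In both of these cases, $\|s_{i+1}-\pi(\bar z_i)\|\le\frac43\rho_i\le2\rho_{i+1}$, and Lemma~\ref{lem:local}(b) gives (H2).

We have also shown that $e_{i+1}\le\rho_{i+1}$ after (U1) and (U2).

\medskip\noindent\textbf{4) Runs of large errors are short}\\
We claim the following.
\begin{enumerate}
\item[(B)] Let $l+T-1\le i$, let $e_l\le\rho_l$, and let $\rho_j\le\rho_l$ for $l\le j<l+T$. Then $e_{j+1}\le\eta\rho_l$ for one of these $j$.
\end{enumerate}
Call block $j$ \emph{coarse} if $4L\sqrt d\,(\kappa\tau_j+\sigma_j)>\eta\rho_j/2$.
If $d+1$ of the $T$ blocks were coarse, Lemma~\ref{lem:det} with $r=2\bar\rho$ would give $(\eta/(8L\sqrt d\,\kappa))^{d+1}\le c\bar\rho$. This is false for small $\bar\rho$, so at most $d$ of them are coarse.

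Suppose that (B) fails, and let $E_j=\max\{e_j,\eta\rho_l\}$.
If block $j$ is not coarse, then~\eqref{eq:err} gives $e_{j+1}\le e_j/4+e_{j+1}/2$, so $E_{j+1}\le E_j/2$.
If it is coarse, then~\eqref{eq:grow} gives $E_{j+1}\le(2\Lambda/\eta)E_j$.
Hence $\eta\rho_l<E_{l+T}\le(4\Lambda/\eta)^d2^{-T}\rho_l$, which contradicts the choice of $T$.

Now let $l\le i+1$ be the last index with $e_l\le\rho_l$.
By Part 3, blocks $l,\dots,i$ all end with (U3), so the step size is constant on them.
By (B), we have $i+1-l<T$, and~\eqref{eq:grow} gives $b_{i+1}\le2\Lambda^T\rho_{i+1}$.
This proves (H3) and closes the induction.
It also shows that any $T$ consecutive indices contain an $l$ with $e_l\le\rho_l$.

\medskip\noindent\textbf{5) Reachable setpoints}\\
Let $J^*=0$, so that $\bar G_i=\bar\Phi_i$.
If $\rho_i\le\beta\bar\Phi_i$ and $e_{i+1}\le2\eta\rho_i$, then~\eqref{eq:descent} gives
\begin{align}\label{eq:success}
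\Phi_{i+1}\le\bar\Phi_i-\frac{\rho_i}\beta+c\rho_i^2+\frac{\rho_i}{4\beta}\le\bar\Phi_i-\frac{\rho_i}{2\beta}\le\bar\Phi_i-\tau_i,
\end{align}
and (U1) occurs.
Since $K\tau_i\le2\eta\rho_i$, case (U2) is possible only if $\rho_i>\beta\bar\Phi_i$. By induction, it follows that
\[
\rho_i=\max\{\delta/\bar\rho,\min\{\bar\rho,\beta\bar\Phi_i\}\}\qquad\text{for all }i .
\]
In particular, $\rho_i$ is nonincreasing.
Let $i^*\le\infty$ be the first index with $\beta\bar\Phi_i\le\delta/\bar\rho$. From $i^*$ on, $\rho_i$ and $\bar\Phi_i$ are at most $C\delta$. Before $i^*$, we have $\rho_i=\min\{\bar\rho,\beta\bar\Phi_i\}$.

Let $i+2T\le i^*$. Choose $l\in[i,i+T)$ with $e_l\le\rho_l$, and take $j$ from (B).
If $\rho_j\ge\rho_l/2$, then~\eqref{eq:success} applies to block $j$.
Otherwise, $\beta\bar\Phi_j=\rho_j<\rho_l/2\le\beta\bar\Phi_l-\rho_l/2$.
In both cases,
\[
\bar\Phi_{i+2T}\le\bar\Phi_l-\frac{\rho_l}{4\beta}\le(1-a)\bar\Phi_i,
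\]
where the last step uses $\bar\Phi_l\le\bar\Phi_0\le c$.
So $\bar\Phi_i\le Ce^{-ai}\bar\Phi_0$ for $i<i^*$. With~\eqref{eq:init} and~\eqref{eq:dist}, this proves (i).

\medskip\noindent\textbf{6) The doubly exponential rate}\\
Let in addition $\lambda=0$. The first index $i_0$ with $\beta\bar\Phi_i\le\bar\rho$ is at most $C$, by Part 5.
For $i_0\le i<i^*$, we have $\rho_i=\beta\bar\Phi_i$. Then~\eqref{eq:descent} and~\eqref{eq:err} give $\Phi_{i+1}\le c(\tau_i+\sigma_i)$.

If $\Phi_{i+1}\le\bar\Phi_i/2$, then (U1) occurs, because $\beta e_{i+1}\le\Phi_{i+1}\le\rho_i$ and $\tau_i\le\bar\Phi_i/2$.
Otherwise, $\bar\Phi_{i+1}\le\bar\Phi_i<2\Phi_{i+1}$.
In both cases, $\bar\Phi_{i+1}\le c(\tau_i+\sigma_i)$.
For $i\ge i_0$ and $i+d+1<i^*$, Lemma~\ref{lem:det} with $r=\rho_i+\delta/\rho_{i+d+1}\le2\bar\rho$ now gives
\begin{align}\label{eq:quad}
\frac{\rho_{i+d+1}}{\rho_i}=\prod_{j=i}^{i+d}\frac{\rho_{j+1}}{\rho_j}\le c_2\Big(\rho_i+\frac\delta{\rho_{i+d+1}}\Big),
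\end{align}
with $c_2$ independent of $\bar\rho$.
Let $\alpha_k=2c_2\rho_{i_0+k(d+1)}$, as long as the index is below $i^*$, and let $\delta'=4c_2^2\delta$.
For small $\bar\rho$, we have $\alpha_0\le1/2$ and $\delta'\le1$. The sequence $\alpha_k$ is nonincreasing, and~\eqref{eq:quad} implies
\[
\alpha_{k+1}\le\max\{\alpha_k^2,(\delta'\alpha_k)^{1/2}\}.
\]
The first term dominates while $\alpha_k\ge\delta'^{1/3}$, so $\alpha_k\le\max\{2^{-2^k},\delta'^{1/3}\}$.
If $\delta'\le2^{-2^k}$, this gives $\alpha_{2k}\le2^{-2^k/3}$.
If $\delta'>2^{-2^k}$, then $\alpha_k\le\delta'^{1/3}$ and $\alpha_k/\delta'\le2^{2^k}$. From then on the second term dominates, so each step takes at least a square root of this ratio, and $\alpha_{2k}\le2\delta'$.
Together with the bound from $i^*$ on, we have for all $k$
\[
\rho_{i_0+2k(d+1)}\le C\,2^{-2^k/3}+C\delta .
\]
Since $\rho_i$ is nonincreasing and $\beta\bar\Phi_i\le\rho_i$ for $i\ge i_0$, statement (ii) follows from~\eqref{eq:dist}.

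\medskip\noindent\textbf{7) Unreachable setpoints}\\
Let $J^*>0$. Define $\Gamma_i:=\bar\Phi_i-\sqrt{J^*}$, so that $\bar G_i^2/c\le\Gamma_i\le c\bar G_i^2$, and define $W_i:=\Gamma_i+\rho_i^2$.
Case (U1) decreases $W_i$ by at least $\tau_i-(\gamma^2-1)\rho_i^2\ge\rho_i^2/2$, and the other cases do not increase it.
By~\eqref{eq:dist}, we have $\|z_t\|_{\Zsr}^2\le cW_i\le cW_0$ in block $i$. With~\eqref{eq:init}, this proves the second bound in (iii).

Next, we show that
\begin{align}\label{eq:Wtau}
W_i\le C_1\tau_i\qquad\text{for all }i,
\end{align}
where $C_1$ may depend on $\bar\rho$.
Let $r=\max\{\rho_i,\sqrt\delta\}$, so that $r^2\le\tau_i$, and let $j\le i$ be the first index with $\rho_j\le r$.
If $j=0$ or block $j-1$ ended with (U1), then $\rho_j\ge\min\{\bar\rho,\beta\sqrt{J^*}\}$, and $\Gamma_i\le c\le Cr^2$.
Otherwise, block $l:=j-1$ ended with (U2), and $\sqrt\delta<\rho_l\le\gamma r$.
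Then $\Phi_{l+1}>\bar\Phi_l-\tau_l$, $e_{l+1}\le K\tau_l$, and $\tau_l\le2\rho_l^2$. Inserting these into~\eqref{eq:descent} and squaring gives
\[
\bar G_l^2\le(\bar G_l-\rho_l/\beta)_+^2+c\rho_l^2 .
\]
This forces $\bar G_l\le c\rho_l$. Thus $\Gamma_i\le\Gamma_l\le cr^2$, which proves~\eqref{eq:Wtau}.

Fix $i\geq1$ with $W_i>4C_1\delta$. For all $j\le i$,~\eqref{eq:Wtau} gives $\tau_j\ge W_j/C_1\ge W_i/C_1>4\delta$.
Hence $\rho_j^2\ge3W_j/(4C_1)$ and $\rho_j>\gamma\sqrt\delta\ge\gamma\delta/\bar\rho$.
So each block $j<i$ that ends with (U1) or (U2) decreases $W_j$ by at least $(1-\gamma^{-2})\rho_j^2$, which is a fixed fraction of $W_j$.
If $N_i$ denotes the number of $j<i$ with $e_{j+1}>K\tau_j$, we obtain
\begin{align}\label{eq:Wdecay}
W_i\le W_0\,e^{-a(i-N_i)}.
\end{align}

It remains to bound $N_i$. With $\tau_{-1}:=\tau_0$, let
\[
\omega_j=\Big(1+\frac{\sigma_j^2}{\kappa^2\tau_j^2}\Big)^{1/2},\qquad\chi_j=\gamma^2\frac{\tau_{j-1}}{\tau_j},\qquad\hat e_j=\max\Big\{1,\frac{e_j}{K\tau_{j-1}}\Big\}.
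\]
All three are at least $1$. By~\eqref{eq:err} and the definition of $K$,
\[
\frac{e_{j+1}}{K\tau_j}\le\frac{\chi_j\hat e_j}4+\frac{\omega_j}4\le\frac12\chi_j\omega_j\hat e_j .
\]
So $\hat e_{j+1}\le\chi_j\omega_j\hat e_j$ always holds, with an extra factor $1/2$ for each block counted by $N_i$. Multiplying these inequalities gives
\[
2^{N_i}\le\hat e_0\,\gamma^{2i}\frac{\tau_0}{\tau_{i-1}}\prod_{j<i}\omega_j .
\]
Here $\hat e_0\le C$, $\gamma^{2i}\le2^{i/4}$, and $\tau_0/\tau_{i-1}\le C/W_i$.
From $V_{j+1}\succeq\theta(V_j+\varphi_j\varphi_j^\top/(\kappa\tau_j)^2)$ and $\theta^d=1/2$, we get $\det V_{j+1}\ge\frac12\omega_j^2\det V_j$.
Further, $\|\varphi_j\|_2^2\le c\tau_j$ implies $\beta^2V_i\preceq(C/W_i)I$.
Hence $\prod_{j<i}\omega_j\le2^{i/2}(C/W_i)^{d/2}$, and
\[
N_i\le\tfrac34\,i+\big(\tfrac d2+1\big)\log_2(1/W_i)+C .
\]
We insert this into~\eqref{eq:Wdecay}, take logarithms, and solve for $\log(1/W_i)$. The result is $W_i\le Ce^{-ai}$ with new constants.
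Therefore $W_i\le Ce^{-ai}+4C_1\delta$ for all $i$, and~\eqref{eq:dist} completes the proof.
\end{proof}

For $\delta=0$, Theorem~\ref{thm:main} gives exact convergence from a neighborhood of the whole steady-state manifold, for arbitrary weights $Q$ and $R$. The weight $S$ need not be small, since $\bar\rho$ limits the speed.
In case (ii), the bound $\rho_i$ on the error is eventually squared, up to a constant, every $d+1$ blocks; see~\eqref{eq:quad}.

The theorem also contains an estimate of the practical form proved in~\cite{source}. This is clear from (i) if $J^*=0$. If $J^*>0$, let $\delta=0$ and $\bar\rho^2\le\varepsilon$, and distinguish whether or not $\|z_0\|_{\Zsr}\le\varepsilon$. The two bounds in (iii) then give
\[
\|z_t\|_{\Zsr}^2\le(C/\varepsilon)^2e^{-2at}\|z_0\|_{\Zsr}^2+2C_0\varepsilon .
\]

\subsection{Limits on the achievable rates}\label{subsec:lower}
The gap between reachable and unreachable setpoints is a property of the problem.
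For $k\in\{0,1\}$, let $\mathcal P_k$ be the class of scalar plants $x_{t+1}=u_t$, $x_0=0$, with $\U=[-2,2]$, $\Us=[-1,1]$, $y^{\mathrm r}=0$, $S=I$, and
\[
h(x)=x+g(x)\quad(k=0),\qquad h(x)=\big(x,\sqrt{1+2g(x)}\big)\quad(k=1).
\]
Here $g\in C^1(\R)$, and $|g|$, $|g'|$, and the Lipschitz constant of $g'$ are at most $1/4$.

The setpoint is reachable in $\mathcal P_0$ and unreachable in $\mathcal P_1$. In both classes, $x^{\mathrm{sr}}$ is the unique zero of $x+g^{(k)}(x)$.
All these plants are controllable and satisfy Assumptions~\ref{ass:lin} and~\ref{ass:slope} with $\nu=1$ and $c_0=1/2$.
The constants in Lemma~\ref{lem:local} are uniform over each class, so one tuning of Algorithm~\ref{alg} serves the whole class.

\begin{theorem}\label{thm:lower}
There is $\alpha\in(0,1)$ such that the following holds for $k\in\{0,1\}$ and every deterministic controller that chooses $u_t$ as a function of $y_0,\dots,y_t$.
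\begin{enumerate}
\item[(i)] For $\delta=0$, there is a plant in $\mathcal P_k$ such that, for all $t$,
\[
|x_t-x^{\mathrm{sr}}|\ge\tfrac12\alpha^{2^{t+1}}\quad(k=0),\qquad|x_t-x^{\mathrm{sr}}|\ge\tfrac12\alpha^{t+1}\quad(k=1).
\]
\item[(ii)] For $0<\delta\le1$, there are a plant in $\mathcal P_k$ and measurement noise bounded by $\delta$ such that $\limsup_{t\to\infty}|x_t-x^{\mathrm{sr}}|\ge\alpha\,\delta^{1-k/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the resisting-oracle technique~\cite{ny}.
Take a smooth function $\vartheta$ that is supported in $[-1,1]$ and equals $x^k$ on $[-\frac12,\frac12]$. Choose $\alpha\le1/8$ such that $\alpha|\vartheta|$, $\alpha|\vartheta'|$, and $\alpha|\vartheta''|$ are at most $1/8$.

(i) Let $r_0=1$, $\xi_0=0$, and $g_0=0$.
Given $g_t$, let $x_t$ be the closed-loop state at time $t$ for the plant $g_t$. Choose $\epsilon_t\in\{\pm1\}$ with $\epsilon_t(x_t-\xi_t)\le0$, and set
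\begin{gather*}
r_{t+1}=\alpha r_t^{2-k},\qquad\xi_{t+1}=\xi_t+\epsilon_tr_{t+1},\\
g_{t+1}(x)=g_t(x)-\epsilon_t\alpha r_t^2\,\vartheta\big((x-\xi_t)/r_t\big).
\end{gather*}
Let $I_t=(\xi_t-r_t,\xi_t+r_t)$. Then $I_{t+1}$ lies in the middle half of $I_t$ and does not contain $x_t$. By induction, $g_t^{(k)}=-\xi_t$ on $I_t$.

Each added term is affine on the middle half of its interval, and all later terms are supported there. So at each point at most one term has a nonzero second derivative, and $|g_t''|\le1/8$.
Also $|g_t|,|g_t'|\le\frac18\sum_jr_j\le1/4$.
Hence $g_t$ converges in $C^1$ to an admissible $g$, whose optimal state is $x^{\mathrm{sr}}=\lim\xi_t$.

Since $g=g_t$ outside $I_t$, and $x_0,\dots,x_{t-1}\notin I_t$, the plant $g$ generates the same states $x_0,\dots,x_t$ as $g_t$. Finally,
\[
|x_t-x^{\mathrm{sr}}|\ge r_{t+1}-\sum_{j\ge t+2}r_j\ge r_{t+1}/2,
\]
where $r_t=\alpha^{2^t-1}$ for $k=0$ and $r_t=\alpha^t$ for $k=1$.

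(ii) The functions $g_\pm(x)=\mp\alpha\delta\,\vartheta(x/\sqrt\delta)$ are admissible, and their optimal states are $\pm\alpha\delta^{1-k/2}$.
Their outputs differ from that of the plant $g=0$ by at most $\delta$. The noise can therefore make both plants return the measurements of $g=0$.
The state trajectory is then the same for both, and the bound holds for at least one of them.
\end{proof}

\section{Example}\label{sec:example}
The following plant satisfies our assumptions, although no input can make its data PE. Let
\[
f(x,u)=\begin{pmatrix}2x_1-x_1^3+x_2+u\\ x_2/2\end{pmatrix},\qquad h(x,u)=x,
\]
with $\U=[-7,7]$, $\Us=[-6,6]$, $S=I$, and $|y_1^{\mathrm r}|\le2$.
Its steady-states are given by $|x_1|\le2$, $x_2=0$, and $u=x_1^3-x_1$.

Every linearization is stabilizable, none is controllable, and the one at the origin is unstable.
The matrix $I-A_z$ is singular only at $x_1=\pm1/\sqrt3$, where $u$ lies in the interior of $\Us$.
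Moreover, $G(z)=|x_1-y_1^{\mathrm r}|$ and $|\mathrm du/\mathrm dx_1|\le11$ on $\Zs$.
So Assumptions~\ref{ass:lin} and~\ref{ass:slope} hold with $\nu=1$ and $c_0=1/11$.

If $x_2$ starts at zero and there is no noise, the data matrix of~\cite{source} has a zero row under every controller.
Theorem~\ref{thm:main} nevertheless gives exponential convergence, also when the path to the target crosses the singular points. Part (i) applies if $y_2^{\mathrm r}=0$, and part (iii) applies otherwise.
If $x_2$ is removed from the plant, part (ii) applies, and the convergence is doubly exponential.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{ass:lin} and~\ref{ass:slope}, tracking MPC with online linear identification converges without persistence of excitation, provided that the predictions are chosen optimistically and the step size is adapted.
For controllable plants, the types of rate and the powers of the noise bound match worst-case lower bounds.

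There is a price compared with~\cite{source}. Each update solves $2d$ QPs instead of one, the whole planned input sequence is applied, and bounds on the noise and on the observability index must be known.
As in~\cite{source}, the result holds near the steady-state manifold, and the tuning thresholds depend on the unknown plant. The constants in our proof are very conservative, and we have not evaluated the scheme numerically.
The base $q$ in Theorem~\ref{thm:main} does not match the base $2$ in Theorem~\ref{thm:lower}. Determining the best base, and replacing observability by detectability, remain open.

\end{document}
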